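# Exact Recovery of Spheres and Convex Surfaces by Maximum Variance Unfolding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum Variance Unfolding (MVU) learns an embedding of a manifold from local distances. Arias-Castro and Pelletier (2013) asked whether its large-sample limit recovers a manifold isometric to a sphere, noting that even the circle was unresolved. We show that the answer depends on the sampling density, and we determine how. The circle is recovered exactly for the densities proportional to $(1-\langle o,x\rangle)^{-2}$ with $|o|<1$. The two-sphere is recovered exactly when an explicit normalization of the distribution is the first area measure of a convex body. More generally, for every closed convex surface of positive curvature, recovery is equivalent to the convexity of the solution of one linear elliptic equation. For spheres of any dimension $d\ge2$, we characterize the axially symmetric densities that give recovery. They include all von Mises–Fisher densities. Under a nondegeneracy condition, the output of MVU on $n$ points has mean squared error $O_P((\log n/n)^{2/(3d)})$.

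## 1 Introduction

Linear dimensionality reduction looks for a subspace close to the data. Nonlinear methods such as Isomap (Tenenbaum et al., 2000) instead try to reconstruct a manifold from distances between neighboring points. Maximum Variance Unfolding (Weinberger et al., 2004) does this by learning a kernel matrix: a semidefinite program spreads the points as far apart as their local distances allow. Its recovery guarantees concern flat manifolds isometric to convex sets. A curved closed manifold cannot be laid flat, so spreading it out could either restore its shape or distort it. Which of the two happens?

Arias-Castro and Pelletier (2013) identified the large-sample limit of MVU and posed this problem: "What can we say when $M$ is isometric to a sphere? Is MVU able to recover this isometry? This question is non-trivial even when $M$ is isometric to a circle." They also asked for convergence rates for the solutions, having obtained one only for the optimal value.

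For the uniform distribution, a positive answer follows from the classical Poincaré inequality on the sphere. The difficulty comes from the general sampling distributions that their framework allows. If the mass is split between two opposite poles, the round sphere has variance $1$, while collapsing it to a segment of length $\pi$ gives variance $\pi^2/4$.

Our goal is to locate the boundary between these behaviors. We give explicit necessary and sufficient conditions for convex curves, for convex surfaces, and for axially symmetric distributions on spheres of any dimension. Recovery of a curve turns out to be exceptional, whereas in every higher dimension it holds for an open set of densities.

In the flat convex case, consistency was studied by Paprotny and Garcke (2012) and Arias-Castro and Pelletier (2013), and error bounds were obtained by Arias-Castro et al. (2020). Our analysis uses the duality between MVU and eigenvalue maximization. It was developed for graphs by Sun et al. (2006) and Göring et al. (2011), and for manifolds by Nayatani (2025).

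The closest earlier result is that of Winter (2024), which builds on Izmestiev (2010). It shows that a convex polytope, weighted by Wachspress coordinates, has maximal variance among realizations of its graph with no longer edges. Our sufficient condition rests on the same source, the Alexandrov–Fenchel inequality. Winter's theorem supplies particular weights adapted to a shape. Here the distribution is arbitrary, and we decide whether it works.

Section 2 sets out the problem and the notation. Section 3 proves the characterizations and the convergence rate. Section 4 gives examples of failure and shows that our stability exponent is optimal. Section 5 discusses the scope of the results, and Section 6 turns the criterion for the two-sphere into a computation.

## 2 Learning scenario

Let $M\subset\mathbb R^p$ be a smooth closed submanifold of dimension $d$, with geodesic distance $\delta$. The learner receives $x_1,\dots,x_n$ drawn independently from a distribution $\mu$ on $M$. Throughout, $\mu$ has a density bounded away from zero and infinity.

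Given a radius $r$, *Discrete MVU* maximizes the empirical variance of $y_1,\dots,y_n\in\mathbb R^q$ subject to
$$|y_i-y_j|\le|x_i-x_j|\qquad\text{whenever }|x_i-x_j|\le r.$$
We allow any output dimension $d+1\le q\le\infty$, with $\mathbb R^\infty=\ell_2$. The semidefinite program corresponds to $q=\infty$. *Continuum MVU* maximizes
$$\mathcal V(f)=\int\Big|f-\int f\,d\mu\Big|^2d\mu$$
over maps $f:M\to\mathbb R^q$ that are $1$-Lipschitz for $\delta$. For $q=p$ and $r\to0$ slowly enough, the discrete optimal value converges almost surely to the continuum value (Arias-Castro and Pelletier, 2013, Theorem 1).

We assume that there is a Riemannian isometry $\iota$ from $M$ onto a smooth closed convex hypersurface of $\mathbb R^{d+1}$ whose second fundamental form $\mathrm{II}$ is positive definite. This covers round spheres and, by the solution of Weyl's problem (Nirenberg, 1953), every metric of positive curvature on $S^2$. We translate $\iota$ so that $\int\iota\,d\mu=0$.

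**Definition 1. Recovery.** MVU *recovers* $\iota$ if the solutions of Continuum MVU are exactly the maps $R\circ\iota$, where $R:\mathbb R^{d+1}\to\mathbb R^q$ is an affine isometric embedding.

Radial projection identifies $M$ with the unit sphere $S^d$, so that
$$\iota(\theta)=\theta/h(\theta),\qquad d\mu=\rho\,d\theta .$$
For functions on $S^d$, using the round covariant derivative, set
$$W(u)=\nabla^2u+uI,\qquad \Omega_u=(\operatorname{tr}W(u))I-W(u),\qquad \mathcal A_uv=\langle\Omega_u,W(v)\rangle=\mathcal A_vu .$$
We use four standard facts:

- $W$ annihilates linear functions.
- $\Omega_u$ is divergence-free.
- A $C^{1,1}$ function $u$ is the support function of a convex set if and only if $W(u)\succeq0$.
- Our curvature assumption is equivalent to $W(h)\succ0$.

We also need the theorem of Hilbert and Alexandrov. It is the operator form of the Alexandrov–Fenchel inequality and its smooth equality case (Schneider, 2014, Sections 7.3 and 7.6).

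> **(HA)** If $d\ge2$, $u$ is smooth and $W(u)\succ0$, then $\mathcal A_u$ is elliptic and self-adjoint. It has exactly one positive eigenvalue, counted with multiplicity, and its kernel consists of the linear functions.

Since $\iota$ is centered, $\rho/h$ is orthogonal to the linear functions. For $d\ge2$, the equation
$$\mathcal A_hg=\rho/h \tag{1}$$
therefore has a solution $g\in H^2(S^d)$, unique up to a linear function. We call $g$ the *potential* of $\mu$. It is smooth when $\rho$ is smooth.

**Definition 2. Stresses and certificates.** A *stress* $\omega$ is a bounded measurable field of positive semidefinite forms on cotangent vectors, multiplied by the volume measure. For Lipschitz $u,v$, put
$$D_\omega(u,v)=\int\omega(du,dv),\qquad Q_\omega(u,v)=\int uv\,d\mu-D_\omega(u,v).$$
The stress is *balanced* if every coordinate $\iota_j$ lies in the kernel of $Q_\omega$. A balanced stress is a *certificate* if $\mathcal V(u)\le D_\omega(u,u)$ for all $u$. A certificate is *rigid* if the $\iota_j$ span the kernel of $Q_\omega$.

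Because $Q_\omega(1,v)=\int v\,d\mu$, the certificate inequality holds exactly when $Q_\omega$ is not positive definite on any two-dimensional space.

We will also use the product-rule identity
$$Q_\omega(cu,cv)=Q_\omega(c,cuv)-D_{c^2\omega}(u,v). \tag{2}$$
It remains valid with any measure in place of $\mu$. In particular, it applies to the forms
$$P_\Omega(u,v)=\int\big(uv\operatorname{tr}\Omega-\Omega(\nabla u,\nabla v)\big)\,d\theta .$$
If $\Omega$ is bounded and weakly divergence-free and $u\in C^{1,1}$, integration by parts gives
$$P_\Omega(u,v)=\int v\,\langle\Omega,W(u)\rangle\,d\theta. \tag{3}$$

## 3 Recovery guarantees

We first reduce recovery to the existence of a rigid certificate and then describe all balanced stresses. The main point is that, in dimensions one and two, every balanced stress is a rigid certificate. Three lemmas are proved in the appendix.

**Lemma 3.1.**

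(a) *If $\iota$ solves Continuum MVU, then a balanced stress exists. When $q=\infty$, it can be chosen to be a certificate.*

(b) *If a certificate exists, then $\iota$ is a solution for every $q$. If it is rigid, then MVU recovers $\iota$.*

Balance means that $\sum_jD_\omega(\iota_j,V_j)=\int\langle\iota,V\rangle\,d\mu$ for every smooth $V:M\to\mathbb R^{d+1}$. Taking $V=\phi N$, where $N$ is the outer unit normal and $\phi$ is arbitrary, gives
$$\langle\omega,\mathrm{II}\rangle=\langle\iota,N\rangle\,\mu. \tag{4}$$
In radial coordinates the full condition takes a simple form.

**Lemma 3.2.** *A stress $\omega=h^2\Omega\,d\theta$ is balanced if and only if $\Omega$ is weakly divergence-free and $\rho=h\langle\Omega,W(h)\rangle$. In that case $Q_\omega(u,v)=P_\Omega(hu,hv)$.*

*Proof.* Balance reads
$$\sum_j\int\Omega(h\nabla\theta_j-\theta_j\nabla h,\nabla V_j)\,d\theta=\int\frac{\langle\theta,V\rangle}{h}\,\rho\,d\theta .$$
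Every $V$ can be written as $\xi/h+\phi\theta$ with $\xi$ tangent to the sphere, so we treat the two terms separately.

For $V=\xi/h$, the right side is zero. Using $\sum_j\xi_j\nabla\theta_j=\xi$, $\sum_j\theta_j\nabla\xi_j=-\xi$ and the symmetry of $\Omega$, the left side reduces to $\int\langle\Omega,\nabla\xi\rangle\,d\theta$. These equations say that $\Omega$ is divergence-free.

For $V=\phi\theta$, the equation is $P_\Omega(h,\phi)=\int\phi\rho/h\,d\theta$. By (3), this is the stated formula for $\rho$. The last assertion follows from (2) and (3) with $c=h$. ∎

**Lemma 3.3.** *Let $d\ge2$ and $g\in C^{1,1}$ with $W(g)\succeq0$. Then $P_{\Omega_g}$ is not positive definite on any two-dimensional space of Lipschitz functions. Its kernel consists of the linear functions in each of the following cases:*

1. *$g$ is smooth and $W(g)\succ0$;*
2. *$d=2$ and $W(g)\ne0$ almost everywhere.*

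Combining the lemmas gives the main theorem.

**Theorem 3.4.** *The following hold for every $q\ge d+1$.*

(a) *If $d=1$, MVU recovers $\iota$ if and only if $\rho$ is proportional to $h(h''+h)$.*

(b) *If $d=2$, MVU recovers $\iota$ if and only if the potential satisfies $W(g)\succeq0$ almost everywhere.*

(c) *If $d\ge3$ and $W(g)\succeq0$, then $\iota$ is a solution. If in addition $\rho$ is smooth and $W(g)\succ0$, MVU recovers $\iota$.*

*For $d\le2$, recovery is also equivalent to the existence of a balanced stress. When it fails, $\iota$ is not a solution at all.*

*Proof.* Let $d=1$. A divergence-free $\Omega$ is constant, so by Lemma 3.2 a balanced stress exists exactly under the condition in (a). The form $\int(u^2-u'^2)\,d\theta$ has one positive direction, and its kernel consists of the linear functions. The stress is therefore a rigid certificate, and Lemma 3.1 gives both implications.

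Let $d\ge2$ and $W(g)\succeq0$. Since $\Omega_h$ is uniformly positive definite, (1) bounds $\operatorname{tr}W(g)$ above and away from zero. Thus $g\in C^{1,1}$ and $W(g)\neq0$ almost everywhere. Since $\mathcal A_gh=\mathcal A_hg=\rho/h$, Lemma 3.2 shows that $h^2\Omega_g\,d\theta$ is balanced. By Lemma 3.3 it is a certificate, and it is rigid in the stated cases. This proves (c) and sufficiency in (b).

It remains to prove necessity for $d=2$. If $\iota$ is a solution, there is a balanced stress $h^2\Omega\,d\theta$. Given any such stress, put $C=(\operatorname{tr}\Omega)I-\Omega\succeq0$ and regard $\xi\mapsto C\xi$ as an $\mathbb R^3$-valued one-form.

We claim that this form is closed. For $a\in\mathbb R^3$, the vector field dual to $\xi\mapsto\langle a,C\xi\rangle$, rotated by a right angle, is $\Omega k$, where $k=\theta\times a$. The field $k$ is a Killing field, so $\nabla k$ is antisymmetric. Hence, for every smooth $\phi$,
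$$\int\Omega(k,\nabla\phi)\,d\theta=\int\langle\Omega,\nabla(\phi k)\rangle\,d\theta=0,$$
which proves the claim.

Since $S^2$ is simply connected, $C=dX$ for a Lipschitz map $X:S^2\to\mathbb R^3$. Set $\tilde g=\langle X,\theta\rangle$. Then $\nabla\tilde g=X-\tilde g\theta$ and $W(\tilde g)=C$, so $\Omega_{\tilde g}=\Omega$. By Lemma 3.2, $\tilde g$ solves (1). Therefore $W(g)=C\succeq0$. ∎

The construction of $\tilde g$ is the classical stress function of Airy and Maxwell, on the sphere.

For $d\ge2$, the condition $W(g)\succ0$ is stable under small smooth perturbations of both the hypersurface and the density. Indeed, by (HA) and Schauder theory, $\mathcal A_h$ is an isomorphism between the subspaces of $C^{2,\alpha}$ and $C^\alpha$ orthogonal to the linear functions, and it depends continuously on $h$.

The condition can also be met on every hypersurface in our class. Choose any interior origin and take $\rho\propto h\operatorname{tr}W(h)$. This distribution is centered and its potential is a positive constant. Thus **every such hypersurface is recovered for a nonempty open set of smooth densities**. Likewise, every hypersurface sufficiently close to a round sphere is recovered under uniform sampling.

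We now specialize to the round sphere. Identify $M$ isometrically with $S^d$ and let $o=\int x\,d\mu$, so that $\iota(x)=x-o$. Let $A_o$ be the linear map equal to the identity on $\mathbb Ro$ and to $\sqrt{1-|o|^2}$ times the identity on $o^\perp$. Define
$$T_o(x)=\frac{A_o(x-o)}{1-\langle o,x\rangle},\qquad c(x)=\frac{1-\langle o,x\rangle}{1-|o|^2},\qquad \mu^\circ=(T_o)_\#(c\mu).$$
The map $T_o$ is a Möbius transformation of $S^d$, and $\mu^\circ$ is a centered probability measure.

When the density is a function $\varrho(t)$ of $t=x_{d+1}$, let $m=\int t\,d\mu$ and
$$J(t)=\int_t^1(s-m)\varrho(s)(1-s^2)^{d/2-1}ds .$$
The relevant inequality is
$$J(t)\le(1-mt)(1-t^2)^{d/2}\varrho(t)\qquad\text{for all }t\in(-1,1). \tag{5}$$

**Lemma 3.5.** *Let $d\ge2$ and let $\varrho$ be positive and continuous. If a balanced stress exists, then (5) holds. If (5) holds, then a rigid certificate exists. If $\varrho\in C^2$ and $(\log\varrho)''\le d-1$, then (5) holds, and the certificate can be taken Lipschitz and positive definite.*

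**Theorem 3.6.** *Let $M$ be isometric to the unit sphere $S^d$, and let $q\ge d+1$.*

(a) *The circle is recovered if and only if, for some $|o|<1$, the density is*
$$\frac{(1-|o|^2)^{3/2}}{2\pi\,(1-\langle o,x\rangle)^2}.$$

(b) *The two-sphere is recovered if and only if $\mu^\circ$ has density $\Delta g+2g$ for a support function $g$. Equivalently, $\mu^\circ$ is the first area measure of a convex body.*

(c) *For $d\ge2$ and a positive continuous density $\varrho(t)$, the sphere is recovered if and only if (5) holds. In particular, it is recovered for every von Mises–Fisher density $\varrho\propto e^{\kappa t}$.*

*Proof.* Part (c) follows from Lemmas 3.1 and 3.5. For the other parts we use the classical projective invariance of statics.

The function $c-1$ is linear in $\iota$. If $\omega$ is balanced, then $Q_\omega(c,\cdot)=Q_\omega(1,\cdot)$, and (2) gives
$$Q_\omega(cu,cv)=\int uv\,c\,d\mu-D_{c^2\omega}(u,v).$$
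The coordinates of $cT_o$ are linear in $\iota$, so the image of $c^2\omega$ under $T_o$ is balanced for $\mu^\circ$. The argument reverses because $1/c=1+\langle o,T_o\rangle$. For $d\le2$, Theorem 3.4 then shows that recovery under $\mu$ is equivalent to recovery under $\mu^\circ$, for which $h=1$.

When $d=2$, we have $\mathcal A_1g=\Delta g+2g$, which proves (b).

When $d=1$, the condition is that $\mu^\circ$ be uniform. Since $|T_o'|=\sqrt{1-|o|^2}/(1-\langle o,x\rangle)$, this gives the density in (a). Conversely, that density satisfies $\int cT_o\,d\mu=0$ and $\int c\,d\mu=1$. It is therefore a probability density with mean $o$, and its normalization is uniform. ∎

We finally pass to finite samples. Call a rigid certificate *regular* if it is Lipschitz and positive definite. We have constructed one in three cases:

- $d=1$, whenever recovery holds;
- $d\ge2$, when $\rho$ is smooth and $W(g)\succ0$;
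- on the round sphere with $d\ge2$, when $\varrho\in C^2$ and $(\log\varrho)''\le d-1$.

**Theorem 3.7.** *Suppose that a regular certificate exists. There are constants $C,r_0>0$, depending only on $(M,\iota,\mu)$, such that every $1$-Lipschitz $f$ satisfies*
$$\inf_R\int|f-R\circ\iota|^2d\mu\le C\big(\mathcal V(\iota)-\mathcal V(f)\big). \tag{6}$$
*Let $\eta$ be the geodesic covering radius of the sample, and let $\zeta$ be the $1$-Wasserstein distance between its empirical measure and $\mu$. If $4\eta\le r\le r_0$, every solution of Discrete MVU satisfies*
$$\inf_R\frac1n\sum_{i=1}^n|y_i-R\circ\iota(x_i)|^2\le C\Big(r^2+\frac\eta r+\zeta\Big). \tag{7}$$
*For $d\ge2$ and $r=(\log n/n)^{1/(3d)}$, the right side is $O_P((\log n/n)^{2/(3d)})$.*

*Proof.* By ellipticity, $D_\omega$ has discrete spectrum relative to $L^2(\mu)$ and its eigenfunctions are $C^1$. Since $\omega$ is a rigid certificate, the constants and the $\iota_j$ span the eigenspaces for $0$ and $1$. All other eigenvalues are at least some $\lambda>1$.

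Center $f$ and write $f=A\iota+e$, with the coordinates of $e$ orthogonal to these two eigenspaces. Let $\varepsilon=\mathcal V(\iota)-\mathcal V(f)$. Summing over coordinates,
$$\varepsilon=\int\langle\omega,\,d\iota^\top d\iota-df^\top df\rangle+\Big(D_\omega(e,e)-\int|e|^2d\mu\Big).$$
The tensor $d\iota^\top d\iota-df^\top df$ is positive semidefinite, and the last bracket is at least $(1-1/\lambda)D_\omega(e,e)$. Hence
$$\|d\iota^\top d\iota-df^\top df\|_{L^1}+\|e\|_{H^1}^2\le C\varepsilon .$$
Substituting $A\,d\iota=df-de$ gives $\|d\iota^\top(I-A^\top A)\,d\iota\|_{L^1}\le C\sqrt\varepsilon$.

Every direction of $\mathbb R^{d+1}$ is tangent to the hypersurface somewhere. So $B\mapsto d\iota^\top B\,d\iota$ is injective on symmetric matrices, and $\|I-A^\top A\|\le C\sqrt\varepsilon$. The polar decomposition of $A$ yields an isometric embedding $R$ with $\|A-R\|\le C\sqrt\varepsilon$. This proves (6).

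For (7) we use the interpolation argument of Arias-Castro and Pelletier (2013). If $l=\delta(x_i,x_j)>r$, cut a shortest path into at most $3l/r$ pieces of length at most $r/2$. Move each cut point to a sample point within distance $\eta$. Consecutive points are then neighbors, so
$$|y_i-y_j|\le(1+6\eta/r)\,\delta(x_i,x_j).$$
This also holds when $l\le r$. A $1$-Lipschitz map from a subset of a complete nonnegatively curved manifold into Hilbert space has a $1$-Lipschitz extension (Lang and Schroeder, 1997). Thus $y_i=(1+6\eta/r)f(x_i)$ for some $1$-Lipschitz $f$, which we may take to be centered.

Since $M$ is smooth and closed, $\delta(x,x')\le(1+Cr^2)|x-x'|$ whenever $|x-x'|\le r\le r_0$. So $\iota/(1+Cr^2)$ is feasible for Discrete MVU. The empirical and true variances of any $1$-Lipschitz map differ by at most $C\zeta$. Optimality of the $y_i$ therefore gives
$$\mathcal V(\iota)-\mathcal V(f)\le C(r^2+\eta/r+\zeta).$$
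Now apply (6). The function $|f-R\circ\iota|^2$ is $C$-Lipschitz, so passing to the empirical measure costs $C\zeta$. Since $|y_i-f(x_i)|\le C\eta/r$, we obtain (7).

Finally, $\eta=O_P((\log n/n)^{1/d})$ by a union bound over a net. Also $\mathbb E\zeta=O(n^{-1/s})$ for every $s>\max(d,2)$ (Dudley, 1969). Take $s=3d/2$. ∎

The bounds of Arias-Castro et al. (2020) use the fact that, in the flat convex case, the target embedding preserves all geodesic distances. No Euclidean embedding of a sphere does so. To our knowledge, Theorem 3.7 is the first rate for the solutions of MVU on a curved manifold.

## 4 Lower bounds

This section shows that recovery can fail for very simple densities, that dimension two is special, and that the exponent in (6) cannot be improved.

**Proposition 4.1.** *Let $d\ge2$ and $\varrho(t)\propto1+\kappa t^2$ with $\kappa>-1$. MVU recovers $S^d$ if and only if $\kappa\le(d-1)(d+2)/2$.*

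*Proof.* Here $m=0$. With $z=1-t^2$, inequality (5) becomes
$$\frac{1+\kappa}{d}-\frac{\kappa z}{d+2}\le1+\kappa-\kappa z .$$
Both sides are affine in $z\in[0,1]$. The inequality holds at $z=0$, and at $z=1$ it is the stated condition. ∎

On $S^2$, recovery in this family is lost as soon as the density at the poles exceeds three times the density at the equator. By Lemmas 3.1 and 3.5, the optimal variance is then strictly greater than $\mathcal V(\iota)$. The convergence of optimal values recalled in Section 2 shows that Discrete MVU is inconsistent as well.

**Proposition 4.2.** *There is a smooth positive density on $S^3$ that admits a balanced stress, but for which the round embedding is not a solution for any $q\ge5$.*

*Proof.* Write $x=(e^{i\alpha}\cos s,\,e^{i\beta}\sin s)$ with $0\le s\le\pi/2$. Let $\mu_0$ be uniform on the two great circles $s=0$ and $s=\pi/2$, and let $\tau$ be their unit tangent. The measure $\tau\otimes\tau\,\mu_0$ satisfies the balance equations, because $x''=-x$ along a great circle. The map
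$$f(x)=\Big(\big(1-\tfrac{2s}\pi\big)e^{i\alpha},\ \tfrac{2s}\pi e^{i\beta},\ s\sqrt{1-8/\pi^2}\Big)$$
is $1$-Lipschitz, since $1-2s/\pi\le\cos s$ and $2s/\pi\le\sin s$. Its variance under $\mu_0$ is $1+(\pi^2-8)/16>1$.

Average both measures over $SO(4)$, with a smooth positive weight concentrated near the identity. This gives a centered smooth positive density with a balanced stress. The variance of $f$ still exceeds $1=\mathcal V(\iota)$. ∎

**Proposition 4.3.** *If $q\ge d+2$, the deficit on the right of (6) cannot be raised to any power greater than one.*

*Proof.* Let $u$ be a $1$-Lipschitz function that is not affine in $\iota$. The feasible map $(\sqrt{1-s^2}\,\iota,\ su)$ has deficit at most $s^2\mathcal V(\iota)$. Its squared distance from every affine image of $\iota$ is at least a positive constant times $s^2$. ∎

## 5 Discussion

On a flat convex manifold, MVU is consistent whatever the density. With positive curvature, the density decides the outcome. A curve carries a single tension, which must satisfy two equilibrium equations, so only a two-parameter family of densities works. A surface has enough freedom to solve the equations for every density. The only obstruction is that the solution may require compression, which the constraints of MVU cannot supply.

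Two limitations should be stated. First, for $d\ge3$ without axial symmetry, the explicit condition in Theorem 3.4(c) is only proved sufficient. Lemma 3.1 gives an exact criterion for optimality when $q=\infty$, but it requires a search over stresses. Proposition 4.2 shows that the spectral inequality in that criterion cannot be dropped. Second, although the exponent in (6) is optimal, we do not claim that the resulting rate in $n$ is optimal.

## 6 Algorithm

Theorem 3.6(b) reduces recovery of the two-sphere to Christoffel's problem, whose classical solutions are due to Firey (1967) and Berg (1969). This gives a test that does not require solving MVU.

1. Compute the mean $o$ and the density $\rho^\circ$ of $\mu^\circ$.
2. Expand $\rho^\circ=\sum_\ell\rho^\circ_\ell$ in spherical harmonics. The term of degree one vanishes.
3. Form $g=\sum_{\ell\ne1}\rho^\circ_\ell/(2-\ell(\ell+1))$.
4. Report recovery if and only if $\det W(g)\ge0$ almost everywhere.

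The determinant suffices because $\operatorname{tr}W(g)=\rho^\circ>0$. For quadratic densities, the test has a closed form.

**Lemma 6.1.** *Let the density on $S^2$ be $x^\top Bx$, where $B$ has eigenvalues $b_1\ge b_2\ge b_3>0$. MVU recovers the sphere if and only if $b_1\le b_2+2b_3$.*

*Proof.* Here $o=0$ and $g=(\operatorname{tr}B-x^\top Bx)/4$. For a unit vector $e\perp x$,
$$4W(g)(e,e)=\operatorname{tr}B-2e^\top Be+x^\top Bx .$$
The minimum over such pairs is $b_2+2b_3-b_1$. ∎

## 7 Conclusion

We answered the question of Arias-Castro and Pelletier on spheres, with exact conditions for circles, for two-spheres, and for axially symmetric sampling in every dimension. The condition for the two-sphere extends to all closed convex surfaces of positive curvature. In the nondegenerate case, the certificates that prove recovery also give a convergence rate for the computed embedding.

## A Proof of Lemma 3.1

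(a) Consider the convex cone $\mathcal C$ of pairs
$$(G,t)=\Big(d\iota^\top dV+dV^\top d\iota+dF^\top dF,\ \ 2\int\langle\iota,V\rangle\,d\mu+\mathcal V(F)\Big).$$
Here $V:M\to\mathbb R^{d+1}$ is smooth. If $q<\infty$ we set $F=0$. Otherwise $F$ is any smooth map into a finite-dimensional Euclidean space.

The perturbation $(\iota+sV,\sqrt s\,F)$ changes the induced metric by $sG+O(s^2)$ and the variance by $st+O(s^2)$. Optimality of $\iota$ therefore makes $\mathcal C$ disjoint from the cone $\{G\prec0,\ t>0\}$, which is open in the uniform norm.

By the Hahn–Banach and Riesz theorems, there is a nonzero pair $(\omega,\lambda)$ such that $\lambda t\le\int\langle\omega,G\rangle$ on $\mathcal C$, where $\lambda\ge0$ and $\omega$ is a positive semidefinite tensor-valued measure. Since $V$ ranges over a vector space,
$$\lambda\int\langle\iota,V\rangle\,d\mu=\int\langle\omega,d\iota^\top dV\rangle .$$
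Taking $V=\iota$ shows that $\lambda=0$ would force $\omega=0$. So we may take $\lambda=1$.

The derivation of (4) applies to measures. As $\mathrm{II}\succ0$, it shows that $\omega$ has a bounded density. Thus $\omega$ is a balanced stress. When $q=\infty$, taking $V=0$ gives the certificate inequality. Both properties pass from smooth to Lipschitz functions by density in $H^1$.

(b) A $1$-Lipschitz $f$ satisfies $df^\top df\preceq d\iota^\top d\iota$ almost everywhere. Therefore
$$\mathcal V(f)\le\sum_jD_\omega(f_j,f_j)\le\sum_jD_\omega(\iota_j,\iota_j)=\mathcal V(\iota).$$
Suppose that $f$ is centered and equality holds. Each $f_j$ is then a null vector of the semidefinite form $D_\omega-\mathcal V$, so it lies in the kernel of $Q_\omega$. Rigidity gives $f=A\iota$.

Every direction is tangent to the hypersurface somewhere, so $A^\top A\preceq I$. Since $\iota$ has nonsingular covariance, equality of the variances forces $A^\top A=I$. ∎

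## B Proof of Lemma 3.3

Let $g_k$ be obtained by smoothly averaging $g$ over rotations within distance $1/k$ of the identity, and then adding $1/k$. Each $g_k$ is smooth, with $W(g_k)\succ0$. The tensors $W(g_k)$ are uniformly bounded and converge to $W(g)$ in $L^1$. Hence $P_{\Omega_{g_k}}\to P:=P_{\Omega_g}$ on Lipschitz functions, and the first assertion follows from (HA). Case 1 follows from (HA) and elliptic regularity.

For case 2, we first determine a kernel element where $\det W(g)>0$ and then extend the conclusion to the whole sphere. This two-step plan follows Shenfeld and van Handel (2022). The use of Reilly's formula in the first step is due to Kolesnikov and Milman (2022).

Let $L$ be the convex set with support function $g$. Since $g$ is $C^1$, all its exposed faces are points. If $L$ lay in a plane, it would itself be such a face, contradicting $W(g)\ne0$. So $L$ has interior, and after a translation $g>0$. By (3),
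$$P(g,v)=2\int v\det W(g)\,d\theta. \tag{8}$$

**Step 1.** Suppose temporarily that $g$ is smooth with $W(g)\succ0$. Let $u$ be smooth with $\int u\det W(g)\,d\theta=0$. Regard $u$ as a function on $\partial L$ through the Gauss map, under which area is $\det W(g)\,d\theta$. Solve $\Delta\phi=0$ in $L$ with normal derivative $u$.

Let $H$ and $\mathrm{II}_L$ be the sum of the principal curvatures and the second fundamental form of $\partial L$. Reilly's formula (Reilly, 1977) states that
$$-\int_L|\nabla^2\phi|^2=\int_{\partial L}\Big(Hu^2-2\langle\nabla_\partial u,\nabla_\partial\phi\rangle+\mathrm{II}_L(\nabla_\partial\phi,\nabla_\partial\phi)\Big).$$
Completing the square, the right side is at least
$$\int_{\partial L}\big(Hu^2-\mathrm{II}_L^{-1}(\nabla_\partial u,\nabla_\partial u)\big)=P(u,u).$$
Apply the Poincaré and trace inequalities to $\nabla\phi$ and take normal components. This gives
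$$\min_{a\in\mathbb R^3}\int(u-\langle a,\theta\rangle)^2\det W(g)\,d\theta\le-C\,P(u,u). \tag{9}$$
The constant depends only on the radii of two concentric balls between which $L$ lies, since these control a bi-Lipschitz map from $L$ to a ball. By density, (9) holds for Lipschitz $u$.

Return to the given $g$, and let $u$ be in the kernel of $P$. By (8), $\int u\det W(g)\,d\theta=0$. Apply (9) to $g_k$ and $u-c_k$, where the centering constants $c_k$ tend to zero. The minimizers $a$ stay bounded, because the surface area measure of $L$ is not concentrated on a great circle. Passing to the limit and subtracting a linear function from $u$, we obtain
$$u\det W(g)=0\quad\text{almost everywhere}.$$

**Step 2.** For small $a$, the function $g_a=g+\langle a,\theta\rangle$ is positive and also satisfies (8). Identity (2) gives
$$0=P(u,u)=P(g_a,u^2/g_a)-\int g_a^2\,\Omega_g\big(\nabla(u/g_a),\nabla(u/g_a)\big)\,d\theta .$$
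The first term on the right vanishes by Step 1. Hence $\Omega_g(g_a\nabla u-u\nabla g_a)=0$ almost everywhere.

This identity is affine in $a$. So, outside a single null set,
$$\Omega_g\big(\langle a,\theta\rangle\nabla u-u\nabla\langle a,\theta\rangle\big)=0\qquad\text{for all }a\in\mathbb R^3 .$$
Choosing $a\perp\theta$ yields $u\,\Omega_g=0$. Since $\Omega_g\ne0$ almost everywhere, $u=0$. ∎

## C Proof of Lemma 3.5

Write $x=(\psi\xi,t)$ with $\psi=\sqrt{1-t^2}$ and $\xi\in S^{d-1}$. Normalize volume as $w\,dt\,d\xi$, where $w=\psi^{d-2}$ and $d\xi$ is the uniform probability measure. Then $\int\varrho w\,dt=1$. We have $J'=-(t-m)\varrho w$ and $J(\pm1)=0$, so $J>0$ on $(-1,1)$. Let $e=\nabla t/\psi$ be the unit meridian direction.

**Necessity.** Let $\omega$ be balanced, and identify it with its density. By (4), $\operatorname{tr}\omega=(1-mt)\varrho$. Let $a(t)$ be the average of $\omega(e,e)$ over $\xi$. Balance of the coordinate $t-m$ against a test function $\phi(t)$ gives
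$$\int a\psi^2w\,\phi'\,dt=\int(t-m)\phi\,\varrho w\,dt=\int J\phi'\,dt .$$
Thus $a=J/\psi^d$. The inequality $a\le\operatorname{tr}\omega$ is (5).

**Sufficiency.** Assume (5), and define
$$a=\frac J{\psi^d},\qquad b=\frac{(1-mt)\varrho-a}{d-1}\ge0,\qquad \omega=a\,e\otimes e+b\,(I-e\otimes e).$$
At the poles $t=\pm1$, both $a$ and $b$ tend to $(1\mp m)\varrho(\pm1)/d>0$. Direct differentiation gives
$$-(J\psi')'+(d-1)\,bw/\psi=\varrho w\psi. \tag{10}$$

Expand a Lipschitz function in orthonormal spherical harmonics on $S^{d-1}$:
$$u=u_0(t)+\psi\sum_{Y\ne1}v_Y(t)Y(\xi).$$
Each $v_Y$ is bounded, because a parallel has diameter $O(\psi)$. The Laplace eigenvalue $\Lambda_Y$ is at least $d-1$, with equality exactly in degree one.

Multiply (10) by $\psi v_Y^2$ and integrate by parts. The boundary terms are multiples of $Jv_Y^2$ and vanish. We obtain
$$D_\omega(u,u)-\mathcal V(u)=\Big(\int Ju_0'^2\,dt-\mathcal V(u_0)\Big)+\sum_{Y\ne1}\int\Big(J\psi^2v_Y'^2+(\Lambda_Y-d+1)\,bw\,v_Y^2\Big)dt .$$

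The first bracket is nonnegative by the variance bound of Cacoullos (1982). Indeed, with $d\nu=\varrho w\,dt$, Cauchy–Schwarz gives
$$\mathcal V(u_0)=\iint_{s<t}(u_0(t)-u_0(s))^2\,d\nu\,d\nu\le\iint_{s<t}(t-s)\Big(\int_s^tu_0'^2\Big)d\nu\,d\nu=\int Ju_0'^2\,dt,$$
with equality exactly when $u_0$ is affine.

Therefore $D_\omega-\mathcal V$ is positive semidefinite. Since $b>0$ near the poles, it vanishes exactly when $u_0$ is affine, the $v_Y$ of degree one are constant, and all other $v_Y$ are zero. Its kernel thus consists of the affine functions of $x$. Hence $\omega$ is balanced and is a rigid certificate.

**The case $(\log\varrho)''\le d-1$.** Let $E=(1-mt)\psi^d\varrho-J$, so that $E(\pm1)=0$. Differentiation gives
$$\frac{E'}{(1-mt)\psi^d\varrho}=(\log\varrho)'-\frac{2m}{1-mt}-\frac{(d-1)t}{1-t^2}.$$
The right side decreases strictly from $+\infty$ to $-\infty$. So $E>0$ on $(-1,1)$, which proves (5) and shows that $a,b>0$ on $[-1,1]$.

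The substitution $s=1-(1-t)z$ in $J$ shows that $a$ is $C^1$ up to $t=1$, and the other pole is symmetric. Since $a-b$ vanishes at both poles, $\omega=bI+(a-b)\,e\otimes e$ is Lipschitz. ∎
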